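# Interpolation in Logics of False Belief and Radical Ignorance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief can be defined from false belief at any state where some false belief is available as a witness. We ask when such auxiliary formulas can be eliminated, that is, which logics of false belief have interpolation. First, we characterize the frame classes on which belief is definable without a witness, and show that Craig interpolation forces such a definition. Consequently, a consistent extension of the serial system $\mathbf{KD}^W$ has Craig interpolation iff it is the logic of a single rooted frame in which every state has exactly one successor. Second, exactly eight consistent extensions of the serial and transitive system $\mathbf{KD4}^W$ have deductive interpolation. They include $\mathbf{KD4}^W$, $\mathbf{KD45}^W$ and the logic of $(\mathbb N,<)$, and only two of them have Craig interpolation. Both properties are decidable for finitely axiomatized extensions of $\mathbf{KD4}^W$. Third, every extension of $\mathbf{K4}^W$ has the global Beth property, whereas $\mathbf K^W$ and $\mathbf{KD}^W$ lack it. The results carry over to radical ignorance.

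## 1 Introduction

The aim of this paper is to determine which of the familiar logics of false belief, and which of their extensions, have interpolation.

The formula $W\phi$ says that $\phi$ is believed but false. Steinsvold [14] introduced the logic with $W$ as its only modality, and its neighborhood semantics was studied in [9, 4]. Fan [5] axiomatized the transitive logic, and treated the interdefinable operator of radical ignorance, by means of the *Almost Definability Schema*
$$W\psi\to(\Box\phi\leftrightarrow W(\phi\land\psi)).$$
Schemas of this kind go back to [6]. More recently, Ding and Yang [3] have developed bisimulations and a method of axiomatization for a class of modalities that includes $W$. This literature concentrates on expressivity and completeness, and we know of no treatment of interpolation in it.

The schema itself raises the question. The witness $\psi$ has nothing to do with $\phi$, and any two witnesses give the same answer. Thus
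$$W(p\land q)\to(Wr\to W(p\land r))\tag{1}$$
is valid. What passes from the antecedent to the consequent is that $p$ is believed, and an interpolant would have to say this without a witness.

We show that (1) almost rules out Craig interpolation for serial logics. Under transitivity, however, two other elimination properties can survive. For the systems of [5] the outcome is as follows.

| System | Craig interpolation | Deductive interpolation | Global Beth property |
|---|---|---|---|
| $\mathbf K^W$, $\mathbf{KD}^W$ | no | no | no |
| $\mathbf{K4}^W$, $\mathbf{KD4}^W$, $\mathbf{K45}^W$, $\mathbf{KD45}^W$ | no | yes | yes |
| $\mathbf T^W$ | yes | yes | yes |

Our main results concern arbitrary extensions, which need not be Kripke complete or finitely axiomatizable. We list the consistent extensions of $\mathbf{KD}^W$ with Craig interpolation (Thm. 12), and the eight consistent extensions of $\mathbf{KD4}^W$ with deductive interpolation (Thm. 21). We also prove the global Beth property for all extensions of $\mathbf{K4}^W$ (Thm. 23).

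The closest precedents are due to Maksimova. She proved that exactly seven consistent superintuitionistic logics have interpolation [10], and that only finitely many normal extensions of $\mathbf{S4}$ do [11]; see [13] for the recent completion of that classification. She also proved the Beth property for all normal extensions of $\mathbf{K4}$ [12]. We borrow her method of generating new frames by amalgamation, as well as Fine's selection of maximal states [7]. Her theorems do not transfer to our language, as the table already shows: the corresponding normal modal logics have all three properties (see [8]). The main technical difference is that a map preserving $W$ may collapse a state onto a reflexive one and forget everything else that it sees.

Sec. 2 fixes the notation and the tools. Sec. 3 deals with the definability of belief and Craig interpolation, Sec. 4 with deductive interpolation, and Sec. 5 with the Beth property. Sec. 6 transfers the results to radical ignorance.

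## 2 Preliminaries

### 2.1 Syntax and Semantics

Formulas are built from $\top$ and countably infinitely many variables by $\neg$, $\land$ and $W$. A *$P$-formula* has all its variables in $P$. The *depth* of a formula is its nesting depth of $W$. In a model $\mathcal M=\langle S,R,V\rangle$, a state $s$ *sees* the members of $R(s)=\{t\mid sRt\}$, and
$$s\vDash W\phi\quad\text{iff}\quad s\nvDash\phi\text{ and }t\vDash\phi\text{ for all }t\in R(s).$$
So $W\neg\phi$ holds exactly at the *last* $\phi$-states, those that see no $\phi$-state. A *model of* $\Gamma$ makes $\Gamma$ true at every state. We write $\mathrm{Log}$ for the set of formulas valid on a frame or class of frames. Standard modal notions are as in [1].

Put $\Box_\psi\phi=W(\phi\land\psi)$ and $\Diamond_\psi\phi=\neg\Box_\psi\neg\phi$. By the schema, these mean $\Box\phi$ and $\Diamond\phi$ wherever $W\psi$ holds.

A *sink* is a state $s$ with $R(s)=\{s\}$; such states are called narcissistic in [14, 5]. A frame is *pruned* if all its reflexive states are sinks. The frame $\widehat{\mathcal F}$ results from $\mathcal F$ by adding an irreflexive root that sees all of $\mathcal F$. For $k\ge1$, let $\mathcal F_{0,k}$ consist of $k$ sinks, and let $\mathcal F_{d+1,k}=\widehat{\mathcal F_{d,k}}$. Thus $\mathcal F_{d,k}$ is a transitive chain of $d$ irreflexive states, all seeing the same $k$ sinks.

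The system $\mathbf K^W$ has as axioms the tautologies, $W\phi\to\neg\phi$ (A1) and $W\phi\land W\psi\to W(\phi\land\psi)$ (A2). Its rules are modus ponens and R1: from $\phi\to\psi$ infer $W\phi\land\neg\psi\to W\psi$. The further axioms of [5] are
$$\begin{array}{ll}
\text{AD}&\neg W\bot\\
\text{A4}&W\psi\land\Box_\psi\phi\to\Box_\psi(W\chi\to\Box_\chi\phi)\\
\text{A5}&W\psi\land\neg\Box_\psi\phi\to\Box_\psi(W\chi\to\neg\Box_\chi\phi).
\end{array}$$
Systems are named after their axioms, and $\mathbf T^W=\mathbf K^W+\neg W\phi$. By [5], each system in the table is sound and complete for the frames of its normal counterpart. Moreover, $\mathbf T^W$ is the logic of a single sink, and $\mathbf{K45}^W$ is valid on every frame in which all successors are reflexive.

**Definition 1.** A *logic* is a set $\Lambda\supseteq\mathbf K^W$ closed under modus ponens, R1 and substitution. It is *consistent* if $\bot\notin\Lambda$. A *$\Lambda$-frame* is a frame validating $\Lambda$. We write $\Gamma\vdash_\Lambda\phi$, or just $\Gamma\vdash\phi$, if $\phi$ is derivable from $\Lambda\cup\Gamma$ by modus ponens and R1.

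**Definition 2.** A logic $\Lambda$ has

- *Craig interpolation* if, whenever $\phi\to\psi\in\Lambda$, there is $\theta$ in the common variables of $\phi$ and $\psi$ with $\phi\to\theta\in\Lambda$ and $\theta\to\psi\in\Lambda$;
- *deductive interpolation* if, whenever $\phi\vdash\psi$, there is $\theta$ in their common variables with $\phi\vdash\theta$ and $\theta\vdash\psi$;
- the *(global) Beth property* if, whenever $\phi(\bar p,q),\phi(\bar p,q')\vdash q\leftrightarrow q'$ with $q'$ fresh, there is $\theta(\bar p)$ with $\phi(\bar p,q)\vdash q\leftrightarrow\theta(\bar p)$.

### 2.2 Canonical Models and Morphisms

**Definition 3.** Let $\Lambda$ be a logic and $\Gamma$ a set of $P$-formulas with $\Gamma\nvdash\bot$. The states of the *canonical model for $\Gamma$ over $P$* are the maximal consistent sets of $P$-formulas that contain every $P$-formula derivable from $\Gamma$. A variable is true at the states containing it. If $s$ contains no formula $W\psi$, then $R(s)=\{s\}$. If $W\psi\in s$, then $sRt$ iff $\{\phi\mid\Box_\psi\phi\in s\}\subseteq t$.

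This is the relation of [5]. By A2, the last condition amounts to $\{\phi\mid W\phi\in s\}\subseteq t$, so it does not depend on $\psi$. We call all these models *canonical models of $\Lambda$*. The following is proved in [5, Sec. 2.3]. The proofs use only the axioms and closure under the two rules, so they apply to any $\Gamma$ and $P$.

**Fact 4.** In a canonical model over $P$, a $P$-formula is true at $s$ iff it belongs to $s$. The model is serial if $\Lambda$ contains AD, and transitive if $\Lambda$ contains A4. If $\Lambda$ contains A5, all successors are reflexive.

Variables outside $P$ behave like $\bot$, so a canonical model is a model of $\Lambda\cup\Gamma$. Hence $\Gamma\vdash\phi$ iff every model of $\Lambda\cup\Gamma$ is a model of $\phi$.

Canonical frames are pruned, and their irreflexive states are those containing some $W\psi$. We give them the compact Stone topology, whose clopen sets are the definable sets. Each $R(s)$ is closed.

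If $s$ is an irreflexive state of a transitive canonical model, the generated submodel on $\{s\}\cup R(s)$ is the *cone* of $s$. Within it, $\{s\}$ is defined by $\neg\psi$ for any $W\psi\in s$.

We use the following simple maps; compare the neighborhood morphisms of [4] and the bisimulations of [3].

**Definition 5.** A map $f$ from a frame to a pruned frame is a *morphism* if, for all $s$:

- (M1) if $f(s)$ is irreflexive, then $f[R(s)]=R(f(s))$;
- (M2) if $f(s)$ is a sink, then $f(s)\in f[R(s)]$.

By (M1), a state with an irreflexive image is irreflexive.

**Lemma 6.** If a valuation is pulled back along a morphism $f$, then $s$ and $f(s)$ satisfy the same formulas. Hence the target of a surjective morphism is a $\Lambda$-frame in each of these cases: the source is a $\Lambda$-frame; or the source is a model of $\Lambda$, the target is finite, and the fibres are definable.

*Proof.* Use induction on formulas. The step for $W\phi$ is immediate under (M1). Under (M2), $s$ agrees on $\phi$ with one of its successors, so $W\phi$ is false at both $s$ and $f(s)$. In the last case of the statement, every pulled back valuation is definable, and $\Lambda$ is closed under substitution. ∎

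**Lemma 7.** Let $\mathcal M$ be a finite or canonical model, and let $\pi(s)$ be the set of $P$-formulas true at $s$. If $\pi$ maps into a canonical model over $P$, then it is a morphism.

We call $\pi$ the *restriction* to $P$.

*Proof.* The set $E=\pi[R(s)]$ is closed, being finite or a continuous image of a compact set. Suppose $W\psi\in\pi(s)$. By the schema, a $P$-formula $\phi$ holds throughout $E$ iff $\Box_\psi\phi\in\pi(s)$ iff $\phi$ holds throughout $R(\pi(s))$. So these two closed sets coincide, which gives (M1).

If $\pi(s)\notin E$, some $P$-formula $\phi$ is true throughout $E$ and false at $\pi(s)$. Then $W\phi\in\pi(s)$, so $\pi(s)$ is not a sink. This gives (M2). ∎

**Lemma 8.** Let $C$ be a closed set in a transitive canonical model. If every state in $C$ sees a state in $C$, then every state in $C$ sees a sink in $C$.

*Proof.* Let $s\in C$. Consider the nonempty closed sets $D\subseteq R(s)\cap C$ such that $R(t)\cap C\subseteq D$ for all $t\in D$. The set $R(s)\cap C$ is one of them, so by compactness and Zorn's Lemma there is a minimal one, $D$. For $t\in D$, the set $R(t)\cap C$ is again one of them. Hence it equals $D$, and $tRt$. ∎

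This has two consequences for transitive canonical models. If the model is serial, every state sees a sink. And if a restriction $\pi(s)$ is a sink, then $s$ sees a sink $t$ with $\pi(t)=\pi(s)$.

## 3 Craig Interpolation

### 3.1 Defining Belief without a Witness

We say that $\Box$ is *definable* on a class of frames if $\Box p\leftrightarrow\theta(p)$ is valid on it for some formula $\theta(p)$. Fan [5] observes that this is so when all states are sinks. We now find all such classes. For the analogous question about contingency, see [2].

Put $\rho_0(\phi)=\phi$ and $\rho_{n+1}(\phi)=\rho_n(\phi)\land\neg W\neg\rho_n(\phi)$. The latter is equivalent to $\rho_n(\phi)\land\Diamond\rho_n(\phi)$. So $\rho_n(\phi)$ holds at $s_0$ iff there is a path $s_0Rs_1\cdots Rs_n$ of $\phi$-states. Such a path has *length* $n$, and its states need not be distinct.

**Lemma 9.** Let $\theta(p)$ have depth at most $n$, and let $s\vDash\rho_n(\chi)$. Then $\theta(\chi)$ holds at $s$ iff $\theta(p)$ holds at a sink satisfying $p$. In particular, $\theta(\chi)$ and $\theta(\top)$ agree at $s$.

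*Proof.* Use induction on $n$. Let $W\eta$ be a subformula of $\theta$. The state $s$ and one of its successors both satisfy $\rho_{n-1}(\chi)$, so they agree on $\eta(\chi)$. Thus $W\eta(\chi)$ is false at $s$, as $W\eta$ is at a sink. ∎

A *circuit* is a cycle each of whose states has exactly one successor in the frame.

**Theorem 10.** For any class of frames, the following are equivalent.

1. $\Box$ is definable on the class.
2. For some $n$, all its frames satisfy $(C_n)$: if $s_0Rs_1\cdots Rs_n$, then $R(s_0)\subseteq\{s_0,\dots,s_n\}$.
3. There is $m$ such that, in all its frames, each state with at least two successors either starts no path of length $m$, or has all its successors on one circuit with at most $m$ states.

Under $(C_n)$, a definition of $\Box p$ is
$$\beta_n(p)=Wp\lor\rho_n(p)\lor\bigvee_{k<n}W(p\land\neg\rho_k(p)).$$

*Proof.* $1\Rightarrow2$. Let $\theta$ define $\Box$ and have depth $n$. Given a path $s_0,\dots,s_n$, make $p$ true exactly on it. As $\theta(\top)$ holds at $s_0$, so does $\theta(p)$ by Lemma 9. Hence $s_0\vDash\Box p$.

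$2\Rightarrow1$. Every disjunct of $\beta_n(p)$ implies $\Box p$; for $\rho_n(p)$ this is $(C_n)$. Conversely, suppose $\Box p$ holds and $\rho_n(p)$ fails. If $p$ is false, then $Wp$ holds. Otherwise, for some $k<n$, $\rho_k(p)$ holds and $\rho_{k+1}(p)$ fails. Then $W\neg\rho_k(p)$ holds, and the schema gives $W(p\land\neg\rho_k(p))$.

$3\Rightarrow2$. We may assume $m\geq1$. Then $(C_m)$ holds, since $m$ consecutive states on such a circuit exhaust it.

$2\Rightarrow3$. We may assume $n\ge1$. Let $s$ have distinct successors $t,u$ and start a path of length $2n$. The state $s$ is irreflexive, since otherwise the constant path violates $(C_n)$.

Suppose there is a longest path $s=s_0,s_1,\dots$ from $s$. Its states are distinct, and a successor of $s$ other than $s_1$ must be $s_i$ for some $2\le i\le n$. But the path $s_0,s_i,\dots,s_{i+n-1}$ misses $s_1$, contrary to $(C_n)$. So $s$ starts arbitrarily long paths, and by $(C_n)$ so does each of its successors.

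Applying $(C_n)$ to paths beginning with $s,t$ and with $s,u$, we see that $t$ and $u$ reach each other in fewer than $n$ steps. So $t$ lies on a simple cycle $C$ with fewer than $2n$ states. Going round $C$ shows that $R(s)\subseteq C$ and that $R(x)\subseteq C$ for all $x\in C$. If some $x\in C$ had a second successor, we would get a shorter cycle through $x$ omitting the state after $x$ on $C$. Going round that cycle would violate $(C_n)$. Thus $C$ is a circuit, and we can take $m=2n$. ∎

### 3.2 The Serial Logics

The use of interpolation to force the definability of an operator is familiar from extended modal languages [15]. Here it takes the following form.

**Proposition 11.** If $\Lambda$ has Craig interpolation, then for some $n$ all canonical frames of $\Lambda$ satisfy $(C_n)$. In particular, no logic contained in $\mathbf{KD45}^W$ has Craig interpolation.

*Proof.* Let $\theta(p)$ be an interpolant for (1), of depth $n$. Sinks satisfy $(C_n)$, so consider a state $s$ with $W\psi\in s$. Substituting $\chi$ for $p$ and $\psi$ for both $q$ and $r$, we find that $\theta(\chi)$ holds at $s$ iff $\Box\chi$ does.

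Suppose a path of length $n$ from $s$ misses a successor $u$ of $s$. Choose $\chi$ true on the path and false at $u$. Then $\theta(\top)$ holds at $s$ and $\theta(\chi)$ does not, contrary to Lemma 9.

If $\Lambda\subseteq\mathbf{KD45}^W$, then $\mathcal F_{1,2}$ is a $\Lambda$-frame. Give its states distinct valuations. Lemma 7 yields a canonical state that sees two distinct sinks, and this violates every $(C_n)$. ∎

For $k\ge0$ and $m\ge1$, let $\mathcal O_{k,m}$ have the states $0,\dots,k+m-1$. The last state sees only $k$, and every other state $i$ sees only $i+1$. Let $\mathcal O_\infty$ be $\mathbb N$ with the successor relation. Up to isomorphism, these are the rooted frames in which every state has exactly one successor.

**Theorem 12.** A consistent logic $\Lambda\supseteq\mathbf{KD}^W$ has Craig interpolation iff it is $\mathrm{Log}(\mathcal O_\infty)$ or some $\mathrm{Log}(\mathcal O_{k,m})$. These logics are pairwise distinct. Exactly two of them extend $\mathbf{KD4}^W$, namely $\mathbf T^W$ and $\mathrm{Log}(\mathcal F_{1,1})$.

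*Proof.* 'If': these frames satisfy $(C_1)$, so $X\phi=\beta_1(\phi)$ says that $\phi$ holds at the next state. Taking the successor is a bounded morphism of the frame to itself. Hence a formula is valid iff it is true at $0$ under all valuations.

The truth value of $\phi$ at $0$ is a Boolean function of finitely many independent statements "$p$ is true at $i$", with $p$ occurring in $\phi$. For a valid implication, take a classical interpolant in these statements and replace each of them by $X^ip$.

'Only if': let $\mathcal M$ be the canonical model for $\emptyset$ over all variables. By Prop. 11 and Thm. 10, one formula $\beta_n$ defines $\Box$ on all canonical frames of $\Lambda$. We first show:

$(*)$ For all states $s,t$ of $\mathcal M$ there are a state $u$ and bounded morphisms $f,g$ of the frame of $\mathcal M$ to itself such that $f(u)=s$ and $g(u)=t$.

Split the variables into two infinite sets, and rename $s$ and $t$ into these sets, obtaining $s'$ and $t'$. By A1 and AD, each variable-free formula is equivalent to $\top$ or $\bot$. So Craig interpolation implies that $s'\cup t'$ is consistent with $\Lambda$. Extend it to a state $u$, and let $f,g$ be the two restrictions followed by the inverse renamings. As $\beta_n$ defines $\Box$, the closed sets $f[R(x)]$ and $R(f(x))$ have the same clopen supersets, so they coincide. The same holds for $g$. This proves $(*)$.

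Suppose some state has at least two successors. By seriality and Thm. 10, the successors of each such state lie on a circuit, and these circuits have bounded size. Choose such a state $s$ whose circuit $C$ is largest. Take $t\in C$ and apply $(*)$. Then $u$ has at least two successors, which lie on a circuit $C'$. The map $g$ sends $C'$ onto $C$, so it is injective on $C'$ by maximality. Yet it sends $R(u)$ to the singleton $R(t)$, a contradiction.

So every state generates a copy of $\mathcal O_\infty$ or of some $\mathcal O_{k,m}$. These frames validate $\Lambda$: the truth of a formula at a state depends on finitely many states, and on those any valuation agrees with a definable one. Hence $\Lambda$ is their logic.

If their sizes have no finite bound, every formula refuted on $\mathcal O_\infty$ is refuted on one of them. They are all bounded morphic images of $\mathcal O_\infty$, so $\Lambda=\mathrm{Log}(\mathcal O_\infty)$.

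Otherwise let $s$ generate a largest one, $\mathcal O$. For any $t$, the state $u$ given by $(*)$ generates a frame that maps onto $\mathcal O$, and so is isomorphic to $\mathcal O$. It also maps onto the frame generated by $t$. Hence $\Lambda=\mathrm{Log}(\mathcal O)$.

For $a<b$, the formula $X^ap\leftrightarrow X^bp$ fails on $\mathcal O_\infty$, and is valid on $\mathcal O_{k,m}$ iff $a\ge k$ and $m$ divides $b-a$. So the logics are distinct. Finally, if $\Lambda$ contains A4, then $\mathcal M$ is transitive. The only transitive frames on the list are $\mathcal O_{0,1}=\mathcal F_{0,1}$ and $\mathcal O_{1,1}=\mathcal F_{1,1}$. ∎

## 4 Deductive Interpolation

For $d\in\{1,\omega\}$ and $1\le k\le\omega$, put
$$\Lambda_{d,k}=\mathrm{Log}\{\mathcal F_{i,j}\mid i,j\text{ finite},\ i\le d,\ 1\le j\le k\}.$$

Two of these logics have other descriptions. First, $\Lambda_{1,\omega}=\mathbf{KD45}^W$. Indeed, $\mathbf{KD45}$ has the finite model property, and its finite rooted frames map by bijective morphisms onto the frames $\mathcal F_{0,j}$ and $\mathcal F_{1,j}$.

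Second, $\Lambda_{\omega,\omega}=\mathrm{Log}(\mathbb N,<)$. The frame $(\mathbb N,<)$ maps onto $\mathcal F_{i,j}$ by fixing the first $i$ numbers and sending the others to their residues modulo $j$. Conversely, any valuation of finitely many variables on $\mathbb N$ is pulled back from some $\mathcal F_{i,j}$, with one sink for each combination of truth values that occurs infinitely often.

In Secs. 4.1 and 4.2, all frames are serial and transitive, and $\Lambda\supseteq\mathbf{KD4}^W$.

### 4.1 Linear Frames

A rooted pruned frame is *linear* if, of any two distinct irreflexive states, one sees the other. We need two four-element frames with root $w$:

- $\mathcal G_1$: $R(w)=\{x,y,a\}$ and $R(x)=R(y)=R(a)=\{a\}$;
- $\mathcal G_2$: $R(w)=\{x,a,b\}$, $R(x)=R(a)=\{a\}$ and $R(b)=\{b\}$.

**Lemma 13.** Suppose $\mathcal G_1$ is not a $\Lambda$-frame.

1. Every cone in a canonical model of $\Lambda$ is linear.
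2. If $\phi\nvdash\psi$, then $\psi$ fails in a model of $\phi$ based on a finite linear $\Lambda$-frame.

*Proof.* (1) Suppose the cone of $s$ contains distinct irreflexive states $t,u$, neither of which sees the other. Choose $\chi$ true at $t,u$ and false on the closed set $R(t)\cup R(u)$. Let $B$ be the set defined in the cone by $W\neg\chi$. It contains $t$ and $u$, but neither $s$ nor any sink, and no state in $B$ sees a state in $B$.

Split $B$ into two nonempty definable parts and send these to $x$ and $y$. Send $s$ to $w$ and everything else to $a$. Since every state sees a sink, this is a morphism onto $\mathcal G_1$, contrary to Lemma 6.

(2) Take a canonical model for $\phi$ with a state $s\nvDash\psi$. If $s$ is a sink, the submodel on $\{s\}$ will do. Otherwise work in the cone of $s$. Let $\Sigma$ be the set of subformulas of $\phi$ and $\psi$, and partition $R(s)$ into finitely many classes by agreement on $\Sigma$. By (1), each class has at most one last state. Let $K$ consist of $s$ and these last states, and let $\mathcal S$ be the set of classes without a last state.

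For irreflexive $t$, the sets $R(t)$ are nonempty and form a chain under inclusion. So some class $C_0$ meets all of them. Last states are irreflexive, so $C_0\in\mathcal S$.

Define a finite linear frame $\mathcal H$ on $K\sqcup\mathcal S$. The members of $\mathcal S$ are sinks. A state $t\in K$ sees the members of $K\cap R(t)$ and the classes in $\mathcal S$ that meet $R(t)$.

Map the cone onto $\mathcal H$ by fixing $K$, sending the members of each $C\in\mathcal S$ to $C$, and sending all remaining states to $C_0$. Condition (M1) holds because each $t\in K$ already sees $C_0$. For (M2), a member of $C\in\mathcal S$ sees a member of $C$, and a remaining state either is a sink or sees a member of $C_0$. The fibres are definable, so $\mathcal H$ is a $\Lambda$-frame.

Now evaluate the variables of $\Sigma$ at each element of $\mathcal H$ as at the state or class it comes from. We claim that all formulas in $\Sigma$ keep their values. Suppose $t\in K$ sees a member of a class with last state $u$. Then $t\ne u$ and $u$ does not see $t$, so $tRu$ by linearity. Thus the successors of $t$ in $\mathcal H$ represent exactly the classes meeting $R(t)$. Moreover, each $W\chi\in\Sigma$ is false on every $C\in\mathcal S$, since the members of $C$ see members of $C$. The claim follows by induction, and gives the required model. ∎

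**Lemma 14.** A finite linear frame either is some $\mathcal F_{i,j}$ or has a morphism onto $\mathcal G_2$.

*Proof.* If the frame is not a single sink, let $x$ be its last irreflexive state. If $x$ sees all sinks, the frame is some $\mathcal F_{i,j}$. Otherwise $x$ misses a sink $b$, and so is not the root. Send the root to $w$, send $x$ and $b$ to their namesakes, and send the rest to $a$. This is a morphism, because every irreflexive state sees the sinks seen by $x$. ∎

Consider the following axioms, of which $\mathrm A^Q$ is Steinsvold's Euclidean axiom [14].
$$\begin{array}{ll}
\text{Lin}&Wq\land\Diamond_q(Wp\land r)\to\Box_q(Wp\to r)\\
\text{Uni}&Wq\land\Diamond_qW(p\land r)\land\Box_q\neg Wp\to\Box_qp\\
\mathrm A^Q&Wq\to\Box_q\neg Wp\\
\mathrm B_k&Wq\land\bigwedge_{0\le i\le k}(\Diamond_qp_i\land\Box_q\neg W\neg p_i)\to\bigvee_{0\le i<j\le k}\Diamond_q(p_i\land p_j)
\end{array}$$

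**Proposition 15.** $\Lambda_{d,k}$ is axiomatized over $\mathbf{KD4}^W$ by Lin and Uni, together with $\mathrm A^Q$ if $d=1$, and $\mathrm B_k$ if $k$ is finite. If $\phi\nvdash\psi$ in this logic, then $\psi$ fails in a model of $\phi$ on some $\mathcal F_{i,j}$ with $i\le d$ and $j\le k$.

*Proof.* On $\mathcal F_{i,j}$, the formula $Wp$ holds at no more than one state, so Lin is valid. Under the antecedent of Uni, $p$ holds at all sinks. If $p$ failed at a successor, the last such successor would satisfy $Wp$. So Uni is valid too.

The axiom $\mathrm A^Q$ is valid on $\mathcal F_{i,j}$ iff $i\le1$. The antecedent of $\mathrm B_k$ forces each of $p_0,\dots,p_k$ to hold at a sink. So for $i\ge1$, $\mathrm B_k$ is valid on $\mathcal F_{i,j}$ iff $j\le k$.

Let $q$ be false only at $w$. Then Lin fails on $\mathcal G_1$ when $p$ is true only at $a$ and $r$ only at $x$. And Uni fails on $\mathcal G_2$ when $p$ is false only at $b$ and $r$ is false only at $x$. Thus Lemmas 13 and 14 give the second claim for the axiomatized logic. The case $\phi=\top$ gives the first. ∎

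### 4.2 Only Eight Candidates

**Lemma 16.** Let $\Lambda$ have deductive interpolation. Let $\mathcal X,\mathcal Y,\mathcal Z$ be finite pruned $\Lambda$-frames, where $\mathcal X$ has an irreflexive root $w$. Let $f:\mathcal X\to\mathcal Z$ and $g:\mathcal Y\to\mathcal Z$ be morphisms, with $g$ onto. Then the cone of some state $u$ in a canonical model of $\Lambda$ has morphisms $f'$ to $\mathcal X$ and $g'$ to $\mathcal Y$, with definable fibres, such that $f'(u)=w$ and $ff'=gg'$.

*Proof.* Take disjoint sets of variables $P_X,P_Y,P_Z$, with one variable for each state of the respective frame, true at just that state. Pull the valuation of $P_Z$ back to $\mathcal X$ and $\mathcal Y$. Let $\Gamma$ be the set of $(P_Y\cup P_Z)$-formulas true throughout $\mathcal Y$. Let $\tau$ be the set of $(P_X\cup P_Z)$-formulas true at $w$.

Suppose $\phi\vdash\neg\psi$ for some $\phi\in\Gamma$ and $\psi\in\tau$. An interpolant is a $P_Z$-formula true throughout $\mathcal Y$. By Lemma 6 it is true throughout $\mathcal Z$, and then throughout $\mathcal X$. So $w\vDash\neg\psi$, which is absurd. Hence $\tau$ extends to a state $u$ of the canonical model for $\Gamma$ over $P_X\cup P_Y\cup P_Z$.

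An irreflexive state of $\mathcal X$ or $\mathcal Y$ satisfies $W\neg p$, where $p$ is its own variable. So $u$ is irreflexive. For the same reason, Lemma 7 identifies $\mathcal X$ and $\mathcal Y$ with generated submodels of the canonical models for $\emptyset$ over their respective variables.

Let $f'$ and $g'$ be the restrictions to $P_X\cup P_Z$ and $P_Y\cup P_Z$. Then $f'(u)=w$, so $f'$ maps the cone of $u$ into $\mathcal X$ by (M1). The map $g'$ goes into $\mathcal Y$, because a maximal consistent set outside the finite set $\mathcal Y$ omits a member of $\Gamma$. The fibres are defined by variables. Both $ff'$ and $gg'$ send a state to the element of $\mathcal Z$ whose variable it satisfies. ∎

We shall combine this with the following instance of Lemma 6:

$(\dagger)$ If $R(u)$ has a morphism with definable fibres onto a finite pruned frame $\mathcal F$, then $\widehat{\mathcal F}$ is a $\Lambda$-frame.

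Indeed, the morphism extends to the cone by sending $u$ to the new root.

**Proposition 17.** If $\Lambda$ has deductive interpolation and $\mathcal G_1$ is a $\Lambda$-frame, then $\Lambda=\mathbf{KD4}^W$.

*Proof.* Call a finite pruned frame $\mathcal F$ *good* if $\widehat{\mathcal F}$ is a $\Lambda$-frame. Good frames are $\Lambda$-frames, and their morphic images are good. A single sink is good, as $\mathcal F_{1,1}$ is a generated subframe of $\mathcal G_1$.

Let $\mathcal H_1,\mathcal H_2$ be good. Apply Lemma 16 with $\mathcal X=\mathcal G_1$, $\mathcal Y=\widehat{\mathcal H_1}\sqcup\widehat{\mathcal H_2}$, and $\mathcal Z$ the subframe of $\mathcal G_1$ on $\{x,y,a\}$. The map $f$ sends $w$ to $a$ and fixes the rest. The map $g$ sends the two roots to $x$ and $y$, and the rest to $a$.

The set $R(u)$ contains states sent by $f'$ to $x$ and $y$, and $g'$ must send these to the two roots. By (M1) and transitivity, $g'$ maps $R(u)$ onto $\mathcal Y$. So $\mathcal Y$ is good by $(\dagger)$. Sending each root to a sink that it sees, we find that $\mathcal H_1\sqcup\mathcal H_2$ is good. Taking $\mathcal H_1=\mathcal H_2$ and identifying the two copies, we find that $\widehat{\mathcal H_1}$ is good.

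A finite pruned frame is a single sink, or has the form $\widehat{\mathcal F}$, or is a morphic image of the disjoint union of its proper rooted generated subframes. By induction on size, all finite pruned frames are good.

Finally, a formula outside $\mathbf{KD4}^W$ fails on a finite serial transitive frame, by the finite model property of $\mathbf{KD4}$. Delete all arrows from reflexive states to other states. The result is serial, transitive and pruned, and the identity map is a morphism onto it. So the formula fails on a $\Lambda$-frame. ∎

**Proposition 18.** Let $\Lambda$ be consistent and have deductive interpolation. If $\mathcal G_1$ is not a $\Lambda$-frame, then $\Lambda$ is $\mathbf T^W$ or some $\Lambda_{d,k}$ with $d\in\{1,\omega\}$ and $k\in\{1,2,\omega\}$.

*Proof.* We apply Lemma 16 three times. Name the states of $\mathcal F_{1,2}$ as $w,a,b$.

(a) *$\mathcal G_2$ is not a $\Lambda$-frame.* Otherwise take $\mathcal X=\mathcal Y=\mathcal G_2$ and $\mathcal Z=\mathcal F_{1,2}$. Let $f$ send $x$ to $a$ and fix the rest, and let $g$ be $f$ followed by the exchange of $a$ and $b$. Then $g'(u)=w$ as well. So there are $t_1,t_2\in R(u)$ with $f'(t_1)=x$ and $g'(t_2)=x$, and both are irreflexive. The map $ff'=gg'$ has the constant value $a$ on $\{t_1\}\cup R(t_1)$, and the constant value $b$ on $\{t_2\}\cup R(t_2)$. Thus the cone is not linear, contrary to Lemma 13.

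(b) *If $\mathcal F_{2,1}$ and $\mathcal F_{i,j}$ are $\Lambda$-frames and $i\ge1$, then so is $\mathcal F_{i+1,j}$.* Take $\mathcal X=\mathcal F_{2,1}$, $\mathcal Y=\mathcal F_{i,j}$ and $\mathcal Z=\mathcal F_{1,1}$. Let $f$ send the root to the sink and fix the rest. Let $g$ send root to root and the rest to the sink. Some state in $R(u)$ is sent by $f'$ to the middle state of $\mathcal X$, and hence by $g'$ to the root of $\mathcal Y$. So $g'$ maps $R(u)$ onto $\mathcal Y$, and $(\dagger)$ applies.

(c) *If $\mathcal F_{1,j}$ is a $\Lambda$-frame and $j\ge3$, then so is $\mathcal F_{1,2j-2}$.* Take $\mathcal X=\mathcal Y=\mathcal F_{1,j}$ and $\mathcal Z=\mathcal F_{1,2}$. Both maps preserve the root. Let $f$ send exactly one sink to $a$, and let $g$ send exactly one sink to $b$. Then $f'$ and $g'$ each map $R(u)$ onto the $j$ sinks.

Put $h(t)=(f'(t),g'(t))$ for $t\in R(u)$. Over $a$ this pair is determined by $g'(t)$, and over $b$ by $f'(t)$. So $h$ takes exactly $2j-2$ values. By (M2) for $g'$ or $f'$, each $t$ sees a state with the same value. Hence $h$ is a morphism onto $\mathcal F_{0,2j-2}$, and $(\dagger)$ applies.

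By (a) and Lemmas 13 and 14, $\Lambda$ is the logic of those $\mathcal F_{i,j}$ that validate it. If these all have $i=0$, then $\Lambda=\mathbf T^W$. Otherwise consider the nonempty set of pairs $(i,j)$ with $i,j\ge1$ for which $\mathcal F_{i,j}$ is a $\Lambda$-frame. It is downward closed, since we may take generated subframes and identify sinks. By (b), it has the form $I\times J$, where $I$ is $\{1\}$ or the set of all positive integers. By (c), $J$ is $\{1\}$, $\{1,2\}$ or the set of all positive integers. ∎

### 4.3 The Candidates Have Interpolation

**Proposition 19.** $\mathbf{K4}^W$, $\mathbf{KD4}^W$ and $\mathbf{K45}^W$ have deductive interpolation.

*Proof.* Let $P$ be the set of common variables of $\phi$ and $\psi$, and let $\Theta$ be the set of $P$-formulas derivable from $\phi$. Since derivations are finite, it suffices to assume $\Theta\nvdash\psi$ and prove $\phi\nvdash\psi$.

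Take three canonical models: $\mathcal X$ for $\Theta$ over the variables of $\psi$, $\mathcal Y$ for $\phi$ over its own variables, and $\mathcal Z$ for $\Theta$ over $P$. Let $f:\mathcal X\to\mathcal Z$ and $g:\mathcal Y\to\mathcal Z$ be the restrictions. The map $g$ is onto: if $z$ had no extension in $\mathcal Y$, then $\phi\vdash\neg\chi$ for some $\chi\in z$, whence $\neg\chi\in\Theta\subseteq z$.

An *upset* is a set containing all successors of its members. A *node* is a tuple $(x,y,A,B)$, with $x\in\mathcal X$, $y\in\mathcal Y$ and upsets $A\subseteq\mathcal X$, $B\subseteq\mathcal Y$, such that:

- $f(x)=g(y)$ and $f[A]=g[B]$;
- $A=R(x)$ if $x$ is irreflexive, and $x\in A$ if $x$ is a sink;
- $B=R(y)$ if $y$ is irreflexive, and $y\in B$ if $y$ is a sink.

This node *lies in* $(A_0,B_0)$ if $\{x\}\cup A\subseteq A_0$ and $\{y\}\cup B\subseteq B_0$. Let it see exactly the nodes that lie in $(A,B)$. The nodes then form a transitive frame.

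*Claim.* If $A_0,B_0$ are upsets with $f[A_0]\subseteq g[B_0]$, then every $x\in A_0$ is the first component of a node lying in $(A_0,B_0)$. The same holds with the two sides exchanged.

For each $z\in f[A_0]$, choose $y_z\in B_0$ with $g(y_z)=z$. By Lemma 8, we can take $y_z$ to be a sink whenever $z$ is one. Put $y=y_{f(x)}$ and $A=R(x)$. If $f(x)$ is irreflexive, then $B=R(y)$ gives a node by (M1). If $f(x)$ is a sink, put
$$B=\bigcup_{z\in f[A]}\big(\{y_z\}\cup R(y_z)\big).$$
Then $y\in B$ by (M2), and $f[A]\subseteq g[B]$. For the converse inclusion, let $z=f(x')$ with $x'\in A$. If $z$ is a sink, then $R(y_z)=\{y_z\}$. Otherwise $g[R(y_z)]=R(z)=f[R(x')]\subseteq f[A]$. This proves the claim.

By the claim, the first components of the successors of $(x,y,A,B)$ are exactly the members of $A$, and the second components are exactly the members of $B$. So both projections are morphisms. Pull back the variables of $\psi$ from $\mathcal X$ and those of $\phi$ from $\mathcal Y$; the two valuations agree on $P$. We obtain a transitive model of $\phi$. By the claim for the whole of $\mathcal X$ and $\mathcal Y$, the first projection is onto, so $\psi$ fails at some node. This settles $\mathbf{K4}^W$.

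For $\mathbf{KD4}^W$, the component $A$ is never empty, so the model is serial.

For $\mathbf{K45}^W$, keep only the nodes in which $A$ and $B$ consist of sinks. By Fact 4, the nodes constructed in the claim are of this kind, so the argument still applies. Now every successor node has sinks as its first two components, and hence sees itself. So the frame validates $\mathbf{K45}^W$. ∎

This construction does not preserve linearity. For the remaining logics we use the fact that a formula cannot prevent a model from being padded with copies of certain states.

**Proposition 20.** $\Lambda_{d,k}$ has deductive interpolation for $d\in\{1,\omega\}$ and $k\in\{1,2,\omega\}$.

*Proof.* Call a model *standard* if it is based on some $\mathcal F_{i,j}$ with $i\le d$ and $j\le k$. By Prop. 15, standard models determine $\vdash$. Suppose $\phi\vdash\psi$, and let $P$ be the set of common variables. Let $N$ exceed the total number of subformulas of the form $W\chi$ in $\phi$ and $\psi$.

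*Padding.* A state is *$\phi$-quiet* if it satisfies no subformula $W\chi$ of $\phi$. In a standard model, each $W\chi$ holds at no more than one state. So among any $N$ distinct states one is $\phi$-quiet. Sinks are always $\phi$-quiet.

Insert a new irreflexive state into the chain, at a position from which it sees a $\phi$-quiet state $t$, and give it the valuation of $t$. Then all subformulas of $\phi$ keep their values at the old states, and have the same values at the new state as at $t$. In the induction step for $W\chi$, the new state agrees on $\chi$ with its successor $t$, so $W\chi$ is false there, as it is at $t$. And any old state that sees the new one already saw $t$. The same holds for $\psi$.

*Profiles.* The *colour* of a state is its valuation on $P$, which we identify with a conjunction of literals. A state of colour $c$ is *marked*, with *label* $(c,j)$, if no sink has colour $c$ and the state sees exactly $j<N$ states of colour $c$. This happens iff it satisfies
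$$\lambda_{(c,j)}=W\neg\rho_j(c).$$
Distinct marked states have distinct labels. A colour occurring in the model occurs either on a sink or in a label, but not both.

The *profile* of a standard model is the sequence $\ell_1,\dots,\ell_m$ of its labels, in the order of the chain, together with its set of sink colours. There are finitely many profiles. For each profile with $m\ge1$, let $\delta$ be the conjunction of:

- $\lambda_{\ell_1}$;
- $\Diamond\lambda_\ell$ for $\ell\in\{\ell_2,\dots,\ell_m\}$, and $\neg\Diamond\lambda_\ell$ for every other label $\ell$;
- $\Diamond(\lambda_{\ell_i}\land\Diamond\lambda_{\ell_{i+1}})$ for $2\le i<m$;
- for each colour $c$ absent from $\ell_1,\dots,\ell_m$, the formula $\Diamond c$ if $c$ is a sink colour of the profile, and $\neg\Diamond c$ otherwise.

Each diamond is guarded by some $\lambda_\ell$, which has the form $W\chi$. So by the schema, $\delta$ can be written as a $P$-formula. It holds at the first marked state of any standard model with this profile. Conversely, a state satisfying $\delta$ in a standard model generates a standard model with this profile.

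*The interpolant.* Consider these formulas $\delta$ and the formulas $\rho_N(c)$ for all colours $c$. Let $\theta$ be the conjunction of the negations of those that hold at no state of any standard model of $\phi$. Then $\phi\vdash\theta$.

Suppose $\theta\nvdash\psi$, and let $\mathcal X$ be a standard model of $\theta$ in which $\psi$ fails. We construct a standard model of $\phi$ in which $\psi$ fails, which is a contradiction.

*Case 1: $\mathcal X$ has no marked state.* Each colour $c$ occurring in $\mathcal X$ occurs on a sink, where $\rho_N(c)$ holds. So $\rho_N(c)$ holds somewhere in a standard model of $\phi$. The witnessing path contains a sink or $N$ distinct states, and hence a $\phi$-quiet state $t_c$.

At each state of $\mathcal X$ of colour $c$, evaluate the variables of $\phi$ as at $t_c$. This does not affect $\psi$. Each state now sees a sink with the same values of these variables, and by induction agrees with it on all formulas in them. So each state is $\phi$-quiet, and satisfies $\phi$ because the corresponding $t_c$ does.

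*Case 2: $\mathcal X$ has a marked state.* By the choice of $\theta$, some standard model $\mathcal Y$ of $\phi$ has the same profile. Duplicating a sink changes no truth values. So for each colour we may raise the number of sinks in both models to the larger of the two numbers. The total remains at most $k$. This is clear for $k=1$ and $k=\omega$. For $k=2$, either there is only one sink colour, or both models have one sink of each of two colours.

If $d=1$, the two models now have the same coloured frame. Suppose $d=\omega$. The marked states divide both chains into corresponding intervals, including one before the first mark and one after the last. An unmarked irreflexive state of colour $c$ sees either a sink of colour $c$ or $N$ marked states of colour $c$. Hence, from any position in the corresponding interval of the other model, a $\phi$-quiet and a $\psi$-quiet state of colour $c$ are visible.

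We can therefore pad $\mathcal Y$, copying $\phi$-quiet states, with one state for each unmarked irreflexive state of $\mathcal X$. Likewise we pad $\mathcal X$, copying $\psi$-quiet states, with one state for each original unmarked irreflexive state of $\mathcal Y$. In each interval we keep the original orders and put the states coming from $\mathcal X$ first. Again the two models have the same coloured frame.

On this frame, evaluate the variables of $\phi$ as in $\mathcal Y$ and those of $\psi$ as in $\mathcal X$. This is the required model. ∎

In $\mathbf T^W$ every $W\chi$ is equivalent to $\bot$ and all canonical states are sinks, so deductive interpolation reduces to the classical case. Together with Props. 17–20, this proves the classification.

**Theorem 21.** Exactly eight consistent extensions of $\mathbf{KD4}^W$ have deductive interpolation:
$$\mathbf T^W,\quad\Lambda_{1,1},\quad\Lambda_{1,2},\quad\Lambda_{1,\omega}=\mathbf{KD45}^W,$$
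$$\Lambda_{\omega,1},\quad\Lambda_{\omega,2},\quad\Lambda_{\omega,\omega}=\mathrm{Log}(\mathbb N,<),\quad\mathbf{KD4}^W.$$
Only the first two have Craig interpolation.

The eight logics are distinguished by $\neg Wp$, Lin, $\mathrm A^Q$, $\mathrm B_1$ and $\mathrm B_2$. The last statement comes from Thm. 12.

**Corollary 22.** Given a formula $\alpha$, it is decidable whether $\mathbf{KD4}^W+\alpha$ has deductive interpolation, and whether it has Craig interpolation.

*Proof.* The eight logics are finitely axiomatized and determined by finite frames, hence decidable. Put $\Lambda=\mathbf{KD4}^W+\alpha$. If $\alpha$ fails on a single sink, then a variable-free instance of $\alpha$ is equivalent to $\bot$. In that case $\Lambda$ is inconsistent and trivially has both properties. Otherwise $\Lambda$ is consistent, and Lemmas 13 and 14 and Prop. 15 give these tests:

- $\Lambda=\mathbf{KD4}^W$ iff $\alpha\in\mathbf{KD4}^W$;
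- $\Lambda=\mathbf T^W$ iff $\alpha$ fails on $\mathcal F_{1,1}$;
- $\Lambda=\Lambda_{d,k}$ iff $\alpha\in\Lambda_{d,k}$ and $\alpha$ fails on $\mathcal G_1$, on $\mathcal G_2$, on $\mathcal F_{2,1}$ if $d=1$, and on $\mathcal F_{1,k+1}$ if $k$ is finite. ∎

## 5 Beth Definability

The next result is the analogue of Maksimova's theorem for $\mathbf{K4}$ [12]. It does not require seriality.

**Theorem 23.** Every logic $\Lambda\supseteq\mathbf{K4}^W$ has the Beth property.

*Proof.* Suppose $\phi(\bar p,q),\phi(\bar p,q')\vdash q\leftrightarrow q'$. We may assume $\phi\nvdash\bot$. Let $\mathcal X$ be the canonical model for $\phi$ over $\bar p,q$. Let $\pi$ be the restriction to the canonical model for $\emptyset$ over $\bar p$.

We first show that states $s,t$ with $\pi(s)=\pi(t)$ agree on $q$ in each of three cases:

- (i) both are sinks;
- (ii) $s$ is irreflexive and $t$ is a sink seen by $s$;
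- (iii) both are irreflexive and $R(s)=R(t)$.

In each case, consider the map $h$ from the submodel generated by $s$ to $\mathcal X$ that sends $s$ to $t$ and fixes all other states. It is a morphism and preserves $\bar p$. Make $q'$ true at $x$ iff $q$ is true at $h(x)$. This set is definable in the submodel, since it differs from that of $q$ at most at $s$. So we have a model of $\Lambda$, of $\phi(\bar p,q)$ and of $\phi(\bar p,q')$. Hence $q\leftrightarrow q'$ holds at $s$, as required.

Let $D$ be the set of states whose $\pi$-fibre contains both a $q$-state and a $\neg q$-state. It is the intersection of two compact sets, so it is closed. By (i), (ii) and Lemma 8, it contains no sink.

Suppose $D\ne\emptyset$. By Lemma 8, some $z\in D$ sees no state in $D$. Take $s,t$ in the fibre of $z$ that disagree on $q$. Both are irreflexive, and $\pi[R(s)]=R(z)=\pi[R(t)]$.

Put $U=R(s)\cup R(t)$. The images of the $q$-states and of the $\neg q$-states of $U$ are disjoint closed sets, so a formula in $\bar p$ separates them. That formula is equivalent to $q$ on the generated submodel $U$. Thus every formula is equivalent on $U$ to one in $\bar p$, and $\pi$ is injective on $U$. It follows that $R(s)=R(t)$, contrary to (iii).

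So $D=\emptyset$. The same separation argument, applied to all of $\mathcal X$, gives $\theta(\bar p)$ with $\phi\vdash q\leftrightarrow\theta$. ∎

Transitivity cannot simply be dropped from Prop. 19 or Thm. 23.

**Proposition 24.** $\mathbf K^W$ and $\mathbf{KD}^W$ have neither deductive interpolation nor the Beth property.

*Proof.* The formula $\phi=p\to(W(p\land q)\lor W(p\land\neg q))$ implies $p\to\Box p$. Hence it implies $\psi=(p\land Wr)\to W(p\land r)$. It is true at a sink where $p$ fails. It is also true throughout $\mathcal O_{0,2}$, with $p$ true at both states and $q$ at just one.

By Lemma 9, a deductive interpolant $\theta(p)$ is therefore true at all sinks, and throughout the model on $\mathcal F_{1,2}$ in which $p$ fails at just one sink. But $\psi$ fails at the root of that model when $r$ is false only there.

For the Beth property, let $\gamma(p,q)$ be the conjunction of
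$$q\to\big(p\land W\neg q\land\neg W(p\land\neg q)\big)\qquad\text{and}\qquad(p\land\neg q)\to Wq.$$
By the schema, $\gamma$ implies $q\leftrightarrow(p\land\Diamond\neg p)$, so it defines $q$ implicitly.

Consider the serial model with $R(s)=\{t,u\}$, $R(t)=\{s\}$ and $R(u)=\{u\}$, where $p$ holds just at $s,t$ and $q$ just at $s$. This is a model of $\gamma$. By Lemma 9, $s$ and $t$ agree on all formulas in $p$. So $q$ has no explicit definition. ∎

## 6 Radical Ignorance

The operator of radical ignorance satisfies $I_R\phi\leftrightarrow(W\phi\lor W\neg\phi)$ and $W\phi\leftrightarrow(I_R\phi\land\neg\phi)$. Fan [5, Sec. 3] gives a system $\mathbf K^{RI}$, complete for all frames, and a system $\mathbf{KD4}^{RI}$, complete for serial transitive frames. Their modal rule RI-R infers $I_R\phi\land\neg\phi\to I_R\psi\lor\psi$ from $\phi\to\psi$. Define extensions of $\mathbf K^{RI}$ and their consequence relations as in Def. 1, with RI-R in place of R1.

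The two equivalences induce translations that preserve variables and commute with substitution. By the completeness of the minimal systems, they are mutually inverse up to provable equivalence. They also turn R1 and RI-R into each other, up to provable equivalence. So they give a bijection between the extensions of $\mathbf K^W$ and those of $\mathbf K^{RI}$ that preserves and reflects the three properties of Def. 2. All our results therefore transfer, and in particular we obtain the following.

**Theorem 25.** Every extension of $\mathbf{KD4}^{RI}$ has the Beth property. Exactly eight consistent extensions have deductive interpolation, and exactly two have Craig interpolation.

## 7 Conclusion and Discussions

Craig interpolation requires that the witness in the Almost Definability Schema be eliminable. For serial logics, this leaves only logics of frames with one doxastic alternative at each state. The global properties ask for less. Every extension of $\mathbf{K4}^W$ has the Beth property, and eight consistent extensions of $\mathbf{KD4}^W$ have deductive interpolation.

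Both classifications assume seriality. By Thm. 10, belief is definable whenever path lengths are bounded. So a classification of Craig interpolation without seriality would have to include one for the normal extensions of each $\mathbf K+\Box^n\bot$. We have also not classified deductive interpolation for serial logics without A4, where Lemma 8 is unavailable.
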